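# A Sharp Converse to Alignment-Induced Hardness in Out-of-Distribution Detection for Vision–Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximum concept matching (MCM) detector scores an image by its largest cosine with a bank of text prototypes. Sekeh and Wisell call an out-of-distribution (OOD) environment hard when the mean score barely separates it from the in-distribution one, and they prove that image alignment causes hardness. We determine how far this implication can be reversed. Let $1-\sigma$ be the best image alignment of two environments embedded in $\mathbb R^d$, and let $\Gamma$ be the supremum of the score gap over all banks. For every $d\ge3$, the infimum of $\Gamma$ at a given small $\sigma$ is of order $\sigma/\log(1/\sigma)$, with constants depending on $d$. So hardness under every bank forces alignment, but no linear converse holds. The logarithm is attained by two image distributions on a Cantor set that differ equally at many scales, while any bank collects only a bounded number of scales' worth of gap. The logarithm disappears on the circle, when the images leave one direction unused, and when prototypes may be weighted. We also prove $\Gamma\ge\sigma^{1+o(1)}$ uniformly in the dimension. Equivalently, our results give the sharp modulus with which the $k$-means costs of a distribution on the sphere, over all $k$, determine it in Wasserstein distance.

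## 1 Introduction

Vision–language models such as CLIP (Radford et al., 2021) place images and texts on a common unit sphere. An image can then be rejected as OOD when no class text lies close to it, which is the MCM rule (Ming et al., 2022). The bank of texts is under the designer's control. Prompts can be tuned (Zhou et al., 2022), and in continual deployment the banks of earlier environments can be pooled with the current one.

Sekeh and Wisell (2026) analyze this detector through its score gap: the mean score of the in-distribution (ID) environment minus that of the OOD environment. A large gap makes the OOD environment *soft* and certifies detection rates. A small gap makes it *hard*. They show that well-aligned images are hard for a bank that fits the ID data. That result leaves two things open. If the images are not aligned, does some bank make the OOD environment soft? If so, how large a gap can be promised?

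We compare two quantities that depend only on the image distributions: the misalignment $\sigma$ under the best coupling, and the best gap $\Gamma$ over all banks. Optimal transport duality suggests $\Gamma\gtrsim\sigma$, and this is true when each prototype carries its own weight. MCM prototypes all have length one, so an MCM score is a function of the distance to a set.

This restriction has two consequences. Random banks can imitate a smooth test function at any single scale, so at most the number of scales is lost. But away from its bank, a distance function is determined by boundary data in one dimension fewer. It therefore cannot follow detail much finer than its distance to the bank, and we show that the full loss occurs.

The paper contributes the following.

- **A converse to alignment-induced hardness.** Some bank achieves a gap of order $\sigma/(d^3\log(2d/\sigma))$. Some bank also achieves $\sigma^{1+o(1)}$, with no dependence on $d$ (Theorem 4.3, Corollary 4.4).
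- **A matching example.** In every dimension $d\ge3$ there are environments on which all banks have gap $O_d(\sigma/\log(1/\sigma))$ (Theorem 4.5).
- **A separation between uniform and weighted pooling.** On this example, weights inside the maximum gain a logarithmic factor over every uniformly pooled bank (Corollary 4.6). Proposition 4.2 gives conditions under which unit prototypes suffice for a linear bound.

## 2 Related Work

**OOD detection with vision–language models.** The score gap, the contribution scores and the hard/soft terminology are those of Sekeh and Wisell (2026). Their Section 4.3 bounds the mean OOD score below by $1-(\sqrt{\delta_t}+\sqrt\sigma)^2$, where $\delta_t$ is the true-class misalignment of the given bank. Hu et al. (2026) argue that text embeddings are not the optimal prototypes and update them online. Our example limits the gap attainable by any such choice of prototypes.

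**Identifying a distribution from distances.** The closest work is that of Liu and Pagès (2020). They prove that the quantization error, as a function of the centers, determines a distribution and characterizes Wasserstein convergence. We borrow their idea of building an approximate identity from distance functions. Their equivalence is topological, and we know of no earlier sharp modulus. For tests that depend on one projection, the optimal Hölder exponent is $2/(d+2)$ (Bobkov and Götze, 2024; Niles-Weed and Shkrob, 2026), which degrades with the dimension. Bartal et al. (2006) found other limitations of distance-to-set functions, in metric embedding.

**Convex and smooth test functions.** Transport potentials serve as convex witnesses in Wiesel and Zhang (2023). Functions with 1-Lipschitz gradient witness a difference of $W_2^2/4$, by Rio (2009) on the line and by Bołbotowski and Bouchitté (2025) in $\mathbb R^d$. Lemma 4.1 restates these two facts on the sphere. Neither class consists of MCM scores, and Theorem 4.5 shows that the analogous inequality for MCM scores is false.

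## 3 Preliminaries

**Environments and Banks.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with $d\ge2$ and $n=d-1$. Write $D$ for geodesic distance and $B(x,r)$ for a closed cap. The normalized image embeddings of the ID and OOD environments have laws $P$ and $Q$, and $\mu=P-Q$. A *bank* is a nonempty finite set $U\subset\mathbb S$. Its cosine MCM score and score gap are
$$h_U(x)=\max_{u\in U}\langle u,x\rangle=\cos D(x,U),\qquad \gamma_U=\int h_U\,d\mu .$$
The OOD environment is $\eta$-soft under $U$ if $\gamma_U\ge\eta$, and $\eta$-hard if $\gamma_U\le\eta$. A pool of banks is again a bank. Since $2(1-h_U(x))=\min_{u\in U}|x-u|^2$, the number $2\gamma_U$ is the $k$-means cost of $U$ under $Q$ minus its cost under $P$.

**Definition 3.1 (Best gap and misalignment).**
$$\Gamma=\sup_U\gamma_U,\qquad \sigma=1-\max_{X\sim P,\,Y\sim Q}\mathbb E\langle X,Y\rangle=\tfrac12W_2^2(P,Q).$$
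The maximum is over couplings, and $W_2$ uses the Euclidean distance.

Thus $1-\sigma$ is the intra-modal image contribution of Sekeh and Wisell under the most favorable coupling. We assume $\sigma>0$. Finite nets show that $\gamma_U\le\Gamma$ for every nonempty closed $U\subset\mathbb S$, so we use closed sets as banks in the proofs. For compact $L\subset\mathbb R^d$ we also write $h_L(x)=\max_{v\in L}\langle v,x\rangle$.

**Smooth Test Functions.** Let $\mathcal C$ consist of the continuous $\varphi:\mathbb S\to\mathbb R$ with
$$|\varphi(x_t)+\varphi(x_{-t})-2\varphi(x_0)|\le t^2$$
along every unit-speed great circle $(x_t)$. Averaging over small rotations approximates any $\varphi\in\mathcal C$ uniformly by smooth members of $\mathcal C$, without increasing its supremum norm. A smooth member has Hessian of operator norm at most one.

**Cited Tools.** Besides Kantorovich duality, we use two published results.

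- **(F1)** The heat semigroup $T_s=e^{s\Delta}$ on $\mathbb S$ satisfies $\|\nabla T_sf\|_\infty\le\|f\|_\infty/\sqrt{2s}$ (Bakry et al., 2014, Theorem 4.7.2).
- **(F2)** For $0<\varepsilon\le1$, the convex functions on $[0,1]^k$ that are bounded by $A$ and $A$-Lipschitz have an $\varepsilon$-net in supremum norm of size at most $\exp(K_{k,A}\,\varepsilon^{-k/2})$ (Bronshtein, 1976).

The letters $c,K$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $P,\ Q,\ \mu$ | ID image law, OOD image law, their difference |
| $h_U,\ \gamma_U$ | score and score gap of the bank $U$ |
| $\Gamma,\ \sigma$ | best gap, misalignment |
| $\mathcal C$ | functions with second derivatives bounded by one |

## 4 Theory

### 4.1 When the Converse Is Linear

We begin with test functions richer than MCM scores. The proofs for this subsection are in Appendix A.1.

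**Lemma 4.1 (Transport witnesses).**

(a) Some compact convex subset $L$ of the unit ball satisfies $\int h_L\,d\mu\ge\sigma/3$.

(b) Some $\varphi\in\mathcal C$ with $|\varphi|\le1$ satisfies $\int\varphi\,d\mu\ge\sigma/6$.

**Proposition 4.2 (Elementary bounds on the best gap).**

(a) $\Gamma\le\sqrt{2\sigma}$, with equality for point masses.

(b) For every unit vector $e$,
$$\Gamma\ge\sigma/3-2\int|\langle e,x\rangle|\,d(P+Q)(x).$$
In particular, $\Gamma\ge\sigma/3$ if all images lie in a hyperplane through the origin, and $\Gamma\ge\sigma/3-4/\sqrt d$ always.

(c) If $d=2$, then $\Gamma\ge c\sigma$.

Part (b) shows a use for an idealized modality gap (Liang et al., 2022). A direction available to texts and unused by images lets unit prototypes act as weighted ones.

**Remark.** No general lower bound can be better than linear. Let $P$ and $Q$ be uniform on two interlaced regular $N$-gons, so that $\sigma=1-\cos(\pi/N)$. Each vertex $x$ of the first satisfies $2\cos(\pi/N)x=y+y'$ for its two neighbors in the second. Sublinearity gives $\int h_U\,dQ\ge\cos(\pi/N)\int h_U\,dP$, and so $\Gamma\le\sigma$.

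### 4.2 Hardness Under Every Bank Forces Alignment

The next theorem makes no assumption on the environments. It is proved in Appendix A.2.

**Theorem 4.3 (Misaligned environments can be made soft).** For all $d\ge2$ and all $P,Q$,
$$\Gamma\ge\frac{c\,\sigma}{d^3\log(2d/\sigma)}\tag{1}$$
and
$$\Gamma\ge\sigma\exp\Big(-K\sqrt{\log(4/\sigma)}\Big).\tag{2}$$

**Corollary 4.4 (Converse to alignment-induced hardness).** Let $0<\eta\le1$. If the OOD environment is $\eta$-hard under every bank, then
$$\sigma\le\eta\cdot\min\Big\{Kd^3\log(2/\eta),\ \exp\big(K\sqrt{\log(4/\eta)}\big)\Big\}.$$

Together with Proposition 4.2(a), this identifies image alignment as the only cause of hardness that survives every change of bank.

### 4.3 The Logarithm Is Necessary

Our main result shows that the dependence on $\sigma$ in (1) cannot be improved. The proofs are in Appendix A.3.

**Theorem 4.5 (Environments that are hard for every bank).** For every $d\ge3$ there is $K_d$ such that, for every $s\in(0,2]$, some $P,Q$ on $\mathbb S$ satisfy
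$$\sigma=s\qquad\text{and}\qquad\sup_U|\gamma_U|\le\frac{K_d\,s}{\log(4/s)}.$$
Consequently,
$$\inf\{\Gamma:\sigma=s\}=\Theta_d\!\left(\frac{s}{\log(4/s)}\right).$$

The two laws differ at $J\asymp\log(1/s)$ scales of a Cantor set. The gaps in the set make the transport costs of these scales add up. Now consider an image at distance $\rho$ from the bank. At a scale $r\gg\rho$, its score is too close to one to contribute much. At a scale $r\ll\rho$, the score has too few degrees of freedom to correlate with the signs placed at that scale. Only scales near $\rho$ matter, so the gap is of order $s/J$.

**Corollary 4.6 (Weighted versus uniform pooling).** For the environments of Theorem 4.5, every score $\sum_jA_jh_{U_j}$ with $\sum_j|A_j|\le1$ has gap at most $K_ds/\log(4/s)$. Some weighted pool $\max_iw_i\langle u_i,x\rangle$, with $u_i\in\mathbb S$ and $w_i\in[0,1]$, has gap at least $s/4$.

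Sekeh and Wisell recommend weighting other environments in place of pooling them. For the cosine score, Corollary 4.6 shows that the position of the weights matters. Adding and subtracting whole scores does not recover the logarithm, while weighting inside the maximum does.

**Remark (Bank size).** Theorem 4.3 needs large banks, by a standard sampling argument (compare Arora et al., 2017). Let $Q$ be uniform and let $P$ be the empirical law of $N=\lfloor e^{d/8}\rfloor$ uniform points. Then $\sigma\ge1-\sqrt{2\log N/d}\ge1/2$. Apply Hoeffding's inequality and a union bound over banks drawn from an $e^{-d/32}$-net. With positive probability, every bank of size at most $e^{d/16}$ has gap at most $Kde^{-d/32}$.

## 5 Conclusion

We asked whether alignment is necessary for the hardness of an OOD environment, as well as sufficient.

First, it is necessary once hardness is required of every bank, and the relation is nearly linear in all dimensions at once.

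Second, in each dimension $d\ge3$ the exact worst-case relation is $\Gamma\asymp\sigma/\log(1/\sigma)$.

Third, the logarithm comes from the unit length of the prototypes. Weights or one unused direction remove it.

These results concern the mean gap of the cosine score, with arbitrary banks of unrestricted size. They do not cover the softmax score or ask which banks a text encoder can produce. We have not determined the sharp dependence on $d$. In the worst dimension, the largest ratio $\sigma/\Gamma$ lies between $c\log(4/\sigma)$ and $\exp(K\sqrt{\log(4/\sigma)})$, and closing this interval is open.

## Appendix A. Proofs

### A.1 Proofs for Section 4.1: linear bounds

**Proof of Lemma 4.1.** Let $(X,Y)$ be an optimal coupling. Kantorovich duality gives a 1-Lipschitz function $\beta$ on $\mathbb S$ such that the maximum in
$$f(y)=\max_{u\in\mathbb S}\big(\langle u,y\rangle+\beta(u)\big),\qquad y\in\mathbb R^d,$$
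is attained at $u=X$ when $y=Y$, almost surely. Normalize $\beta$ to take values in $[0,2]$. The function $f$ is convex and 1-Lipschitz, and $X\in\partial f(Y)$.

(a) We have $f(X)-f(Y)\ge\langle X,X-Y\rangle$, so $\int f\,d\mu\ge\sigma$. On $\mathbb S$, $f/3=h_L$, where $L$ is the convex hull of the Euclidean balls with centers $u/3$ and radii $\beta(u)/3$.

(b) The Moreau envelope $g(z)=\min_y\{f(y)+|z-y|^2/2\}$ is convex and 1-Lipschitz, has 1-Lipschitz gradient, and satisfies $\nabla g(X+Y)=X$. Put $G(x)=(g(2x)-|x|^2)/2$. Its Hessian lies between $-I$ and $I$, and its gradient at $(X+Y)/2$ is $(X-Y)/2$. Expanding about this midpoint,
$$G(X)-G(Y)\ge\tfrac12|X-Y|^2-\tfrac14|X-Y|^2 .$$
Hence $\int G\,d\mu\ge\sigma/2$. On $\mathbb S$ we have $|\nabla G|\le2$, so the second derivative of $G$ along great circles is at most $3$ in absolute value. The oscillation of $G$ on $\mathbb S$ is at most $2$. Take $\varphi=G/3$ minus a constant. ∎

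**Proof of Proposition 4.2.** (a) Scores are 1-Lipschitz, so $\gamma_U\le\mathbb E|X-Y|\le\sqrt{2\sigma}$. For point masses at $x$ and $y$, use the single prototype $(x-y)/|x-y|$.

(b) Take $L$ from Lemma 4.1 and let $\Pi$ be the projection onto $e^\perp$. Put $U=\{v+\sqrt{1-|v|^2}\,e:v\in\Pi L\}$. Both $h_U(x)$ and $h_L(x)$ are within $|\langle e,x\rangle|$ of $h_L(\Pi x)$, which proves the inequality. For the last claim, average over uniform $e$ and use $\mathbb E|\langle e,x\rangle|\le d^{-1/2}$.

(c) Parametrize the circle by $\theta$, and write $\hat\tau(m)=\int e^{-im\theta}d\tau$. The measure $\alpha=h_L''+h_L$ is nonnegative and has mass at most $2\pi$. The score $H$ of the half circle $[-\pi/2,\pi/2]$ satisfies
$$H''+H=\mathbf 1_{[-\pi/2,\pi/2]}+2\delta_\pi .$$
The Fourier coefficients of this measure are $2a_m+2(-1)^m$, where $a_m=\sin(m\pi/2)/m$. For $|m|\ge2$ they are nonzero, with reciprocals $(-1)^m/2-a_m/2+O(m^{-2})$. These reciprocals are therefore the coefficients of a measure $\tau=\frac12\delta_\pi+g\,d\theta$ with $g$ real and bounded.

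The measure $\alpha'=\tau*\alpha+2\pi\|g\|_\infty\,d\theta$ is nonnegative and has mass at most $K$. The functions $H*\alpha'$ and $h_L$ have the same coefficients for $|m|\ge2$. So $h_L=H*\alpha'+\langle v,\cdot\rangle+\text{const}$, with $|v|\le K$. Every rotation of $H$ is a score, and $\langle v,\cdot\rangle$ is $|v|$ times a score. Thus $\sigma/3\le\int h_L\,d\mu\le K\Gamma$. ∎

### A.2 Proofs for Section 4.2: the converse

Both bounds use the fact that $\int\mathbb E[h_U]\,d\mu\le\Gamma$ for a random closed bank $U$.

**Proof of (1).**

*Step 1: an averaging operator built from banks.* We use random ball carving (Charikar et al., 1998). Fix $0<\delta\le1/4$ and draw independent uniform points $z_1,z_2,\dots$. Let $O_i$ be the interior of $B(z_i,\delta)$ minus $\bigcup_{j<i}B(z_j,\delta)$. These sets are open and disjoint. Define
$$q_i(x)=1-\cos D(x,\mathbb S\setminus O_i),\qquad\kappa=\mathbb E\sum_iq_i(x),\qquad Af(x)=\kappa^{-1}\,\mathbb E\sum_if(z_i)q_i(x).$$
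By symmetry $\kappa$ does not depend on $x$. The operator $A$ is Markov, commutes with rotations, and averages over $B(x,\delta)$.

Let $t=\delta/(4n)$. The first center to fall in $B(x,\delta+t)$ lies in $B(x,\delta-t)$ with probability at least $((\delta-t)/(\delta+t))^n\ge1/2$. In that case its cell contains the open cap of radius $t$ about $x$. Hence $\kappa\ge(1-\cos t)/2\ge c\delta^2/n^2$.

Given a continuous $f$ with $|f|\le1$, select each $O_i$ with probability $(1-f(z_i))/2$. Let $U$ be the complement of the selected cells. It contains every $\partial O_i$, so $1-h_U$ is the sum of the selected $q_i$. Thus $\mathbb Eh_U=1-\kappa/2+(\kappa/2)Af$, and
$$\int Af\,d\mu\le2\Gamma/\kappa\le Kn^2\Gamma/\delta^2.\tag{3}$$

*Step 2: one scale of the heat flow.* Let $a(s)=\sup_{|f|\le1}\int T_sf\,d\mu$. This function is nonincreasing and at most $2$. The operators $A$ and $T_s$ commute, because both act by scalars on each space of spherical harmonics. Therefore
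$$T_sf=AT_sf+T_{s/2}(I-A)T_{s/2}f .$$
For $s\le1$ choose $\delta=\sqrt s/4$. By (F1), $\|(I-A)T_{s/2}f\|_\infty\le\delta/\sqrt s=1/4$. With (3), this gives
$$a(s)\le Kn^2\Gamma/s+a(s/2)/4 .$$
The finite number $N=\sup_{0<s\le1}s\,a(s)$ thus satisfies $N\le Kn^2\Gamma+N/2$. So $N\le Kn^2\Gamma$.

*Step 3: summing the scales.* By (F1), $T_5f$ has oscillation at most $\pi/\sqrt{10}<1$ when $|f|\le1$. Since $\mu$ has total mass zero, $a(s+5)\le a(s)/2$. Hence $\int_1^\infty a\le10N$.

A smooth $\varphi\in\mathcal C$ has $|\Delta\varphi|\le n$. For any $s_0\in(0,1]$,
$$\int\varphi\,d\mu=-\int_0^\infty\!\!\int T_s\Delta\varphi\,d\mu\,ds\le n\big(2s_0+N\log(1/s_0)+10N\big).$$
The bound extends to all of $\mathcal C$ by approximation. Apply Lemma 4.1(b) and take $s_0=\sigma/(24n)$ to obtain (1). ∎

For (2), define
$$Z(R)=\sup\Big\{\int\varphi\,d\mu:\ \varphi\in\mathcal C,\ |\varphi|\le R^2\Big\}.$$

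**Lemma A.1 (Dimension-free change of scale).** If $0<R\le1$ and $0<\delta\le R/20$, then
$$Z(R)\le K(R/\delta)^2\,\Gamma+8e^{-d/8}+9Z(\delta).$$

**Proof.** Fix a smooth $\varphi\in\mathcal C$ with $|\varphi|\le R^2$. Taylor's formula with step $R$ gives $|\nabla\varphi|\le2R$. Put $M=\delta/R^2$ and $\psi=M\varphi$. Then
$$|\psi|\le\delta,\qquad|\nabla\psi|\le2\delta/R\le\min\{\tfrac1{10},2M\},\qquad\|\nabla^2\psi\|\le M,\qquad M\delta\le\tfrac1{400}.$$
For $e\in\mathbb S$ and $0<r\le\delta$, write $B=B(x,r)$ and
$$m(x,e,r)=\max_{u\in B}\big(\langle e,u\rangle+\psi(u)\big)-\max_{u\in B}\langle e,u\rangle\in[-\delta,\delta].$$

*Step 1: a random bank that computes the mean of $m$.* Draw independent uniform $e,e'\in\mathbb S$, $\theta\in[0,8\delta)$ and $\theta'\in[0,\delta)$. Define
$$O=\bigcup_{a\in\theta+8\delta\mathbb Z}\big\{u:\langle e,u\rangle+\psi(u)<a<\langle e,u\rangle+4\delta\big\},\qquad V=\{u:D(u,e')\in\theta'+\delta\mathbb Z\},$$
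and let $U=V\cup(\mathbb S\setminus O)$.

The sets in the union defining $O$ are open and disjoint. The connected cap $B$ therefore lies in $O$ exactly when it lies in one of them. This requires a point of $\theta+8\delta\mathbb Z$ in an interval of length
$$4\delta-\operatorname{osc}_B\langle e,\cdot\rangle-m(x,e,r)\in[\delta,5\delta].$$
Given $e$, the probability is this length divided by $8\delta$. The mean over $e$ of the oscillation term does not depend on $x$.

The function $w(r)=\Pr[D(x,V)>r]$ does not depend on $x$ either. It vanishes for $r\ge\delta$ and is at least $1-2r/\delta$. So $\kappa=\int_0^\delta w(r)\sin r\,dr\ge c\delta^2$. Let $r$ be independent of $e$, with density $w(r)\sin r/\kappa$. From
$$1-h_U(x)=\int_0^\delta\mathbf 1[D(x,U)>t]\sin t\,dt$$
we get $\mathbb Eh_U(x)=\text{const}+\frac{\kappa}{8\delta}\,\mathbb E\,m(x,e,r)$.

Define
$$\tilde\varphi(x)=M^{-1}\,\mathbb E\big[m(x,e,r)\ \big|\ |\langle e,x\rangle|\le1/2\big].$$
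The conditioning event fails with probability at most $2e^{-d/8}$, and $|m|/M\le1$. So $\tilde\varphi$ is within $4e^{-d/8}$ of $M^{-1}\mathbb Em$, and
$$\int\tilde\varphi\,d\mu\le K(R/\delta)^2\Gamma+8e^{-d/8}.\tag{4}$$

*Step 2: the maximizer is stable.* Suppose $|\langle e,x\rangle|\le1/2$. Let $\Psi$ be either $\langle e,\cdot\rangle+\psi$ or $\langle e,\cdot\rangle$. Then $|\nabla\Psi|\ge1/2$ on $B$. So a maximizer $u_0$ of $\Psi$ on $B$ lies on $\partial B$, and $\nabla\Psi(u_0)$ is at least $1/2$ times the outer unit normal $\mathbf n=(u_0\cos r-x)/\sin r$.

Write $u\in B$ as $u_0\cos s+v\sin s$, with $v$ a unit tangent vector and $s=D(u,u_0)>0$. The condition $\langle x,u\rangle\ge\cos r$ gives $\langle\mathbf n,v\rangle\le-\cot r\tan(s/2)$. Taylor's formula now yields
$$\Psi(u)\le\Psi(u_0)-s^2\Big(\frac{\cot r}4-\frac{1+M}2\Big)\le\Psi(u_0)-\frac{s^2}{8r}.\tag{5}$$

*Step 3: $\tilde\varphi$ is close to $\varphi$.* The maximizer of $\langle e,\cdot\rangle$ on $B$ is $u_*=x\cos r+v_e\sin r$, where $v_e$ is the unit tangent at $x$ pointing toward $e$. By (5),
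$$0\le m(x,e,r)-\psi(u_*)\le\max_s\Big(\frac{2\delta s}R-\frac{s^2}{8r}\Big)\le8M\delta^2 .$$
Replacing $e$ by $-e$ reverses $v_e$. So the conditional mean of $\psi(u_*)$ is within $M\delta^2/2$ of $\psi(x)$. Hence $|\tilde\varphi-\varphi|\le9\delta^2$.

*Step 4: $\tilde\varphi\in4\mathcal C$.* Let $\rho_t$ be the rotation by angle $t$ in a plane containing $x$. By rotation invariance, $M\tilde\varphi(\rho_tx)$ is, up to a constant independent of $t$, the conditional mean of
$$p(t)=\max_{u\in B}\big(\langle e,u\rangle+\psi(\rho_tu)\big)$$
given $|\langle e,x\rangle|\le1/2$. In particular $\tilde\varphi$ is Lipschitz.

Put $\xi(u)=\frac{d}{dt}\psi(\rho_tu)|_{t=0}$. The derivative bounds on $\psi$ show that $\xi$ is $3M$-Lipschitz and that $|\psi(\rho_tu)-\psi(u)-t\xi(u)|\le\frac32Mt^2$. Let $u_0$ attain $p(0)$. By (5),
$$|p(t)-p(0)-t\xi(u_0)|\le\tfrac32Mt^2+\max_s\Big(3M|t|s-\frac{s^2}{8r}\Big)\le2Mt^2 .$$
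Thus $|p(t)+p(-t)-2p(0)|\le4Mt^2$, and averaging gives $\tilde\varphi\in4\mathcal C$.

By Steps 3 and 4, $(\varphi-\tilde\varphi)/9$ is admissible for $Z(\delta)$. Combining this with (4) proves the lemma. ∎

**Proof of (2).** Put $\ell=\log(4/\sigma)\ge\log2$, $k=\lceil\sqrt\ell\,\rceil$ and $q=20e^{\sqrt\ell}$. Apply Lemma A.1 with $R=q^{-i}$ and $\delta=q^{-i-1}$ for $0\le i<k$. Lemma 4.1(b) and the trivial bound $Z(R)\le2R^2$ give
$$\sigma/6\le Z(1)\le9^k\big(Kq^2\Gamma+e^{-d/8}+2q^{-2k}\big).$$
We have $9^k\cdot2q^{-2k}\le\frac{18}{400}e^{-2\ell}\le\sigma/24$. There is a universal $K'$ such that $9^ke^{-d/8}\le\sigma/24$ whenever $d\ge K'\ell$. In that case $\Gamma\ge c\sigma9^{-k}q^{-2}$, which gives (2). If $d<K'\ell$, then (1) gives $\Gamma\ge c\sigma/\ell^4$, which also implies (2). ∎

**Proof of Corollary 4.4.** The hypothesis says $\Gamma\le\eta$. Either $\sigma\le d\eta$, or $\log(2d/\sigma)\le\log(2/\eta)$ and (1) gives the first bound. Either $\sigma\le\eta$, or $\log(4/\sigma)\le\log(4/\eta)$ and (2) gives the second. ∎

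### A.3 Proofs for Section 4.3: the example

In this subsection $n\ge2$, and constants may depend on $n$.

**The chart.** For $y\in[0,1]^n$, put $\omega(y)=\sqrt{1+|y|^2}$ and $\iota(y)=(y,1)/\omega(y)\in\mathbb S$. The map $\iota$ is 1-Lipschitz into $(\mathbb S,D)$ and has a Lipschitz inverse. For a closed bank $U$ define
$$F_U(y)=\omega(y)\,h_U(\iota(y))=\max_{u\in U}\langle u,(y,1)\rangle,\qquad D_U(y)=D(\iota(y),U).$$
Then $F_U$ is convex, $F_{\mathbb S}=\omega$, and
$$0\le\omega-F_U\le KD_U^2.\tag{6}$$

**The Cantor set.** Let $b=2^{4n+8}$ and $r_j=(2b)^{-j}$. The only cell of level $0$ is $[0,1]^n$. Divide each cell of level $j$ into $(2b)^n$ equal closed cubes, and keep every second one in each coordinate. The $b^n$ cubes kept are its children. Cells of level $j$ have side $r_j$ and are at least $r_j$ apart.

Let $\nu$ be the probability measure giving mass $b^{-nj}$ to each cell of level $j$. Let $\nu_I$ be its normalized restriction to the cell $I$. In every cell $I$, fix three children $I^-,I^0,I^+$ that are consecutive in the first coordinate, always in the same relative position. For $I$ of level $j$, set
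$$\lambda_I=r_j^{-2}\big(\nu_{I^-}-2\nu_{I^0}+\nu_{I^+}\big).$$
The number $\lambda_I(F)=\int F\,d\lambda_I$ is $r_j^{-2}$ times an average of second differences of $F$ with step $2r_{j+1}$. It vanishes for affine $F$ and is nonnegative for convex $F$.

Put $K_0=2b(1+\sqrt n)$. For a cell $A$ of side $r$, let $\mathcal F_A$ consist of the restrictions to $A$ of $\omega$ and of all $F_U$ such that $r\le D_U\le K_0r$ on $A$.

**Lemma A.2 (Scores lose a dimension away from the bank).**

(a) There is an affine function $\ell_A$ such that, for every $F\in\mathcal F_A$, the function $F-\ell_A$ is $Kr$-Lipschitz and bounded by $Kr^2$ on $A$.

(b) For $0<\varepsilon\le1$, the class $\mathcal F_A$ contains an $\varepsilon r^2$-net in supremum norm of size at most $\exp(K\varepsilon^{-(n-1)/2})$.

Convexity alone would give the exponent $n/2$ in (b). The improvement is where the unit length of the prototypes is essential.

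**Proof.** (a) Fix $y_0\in A$ and put $\ell_A(y)=\langle\iota(y_0),(y,1)\rangle$. Every prototype attaining the maximum at a point of $A$ is within $Kr$ of $\iota(y_0)$. On $A$, the function $F_U-\ell_A$ is the maximum of $\langle u-\iota(y_0),(y,1)\rangle$ over these prototypes, so it is $Kr$-Lipschitz. By (6), its value at $y_0$ is $O(r^2)$. The same argument covers $U=\mathbb S$.

(b) By (a) and (F2), applied to the $2n$ rescaled facets of $A$, the stated bound holds for the restrictions to $\partial A$. It remains to show that, for banks $U,V$ as in the definition of $\mathcal F_A$,
$$\sup_A|F_U-F_V|\le K\sup_{\partial A}|F_U-F_V|.\tag{7}$$
Let $y\in A$. Since $U$ misses $\iota(A)$, a shortest geodesic from $\iota(y)$ to $U$ passes through $\iota(z)$ for some $z\in\partial A$. With $t=D(\iota(y),\iota(z))\le\sqrt n\,r$, we have
$$D_U(y)=D_U(z)+t,\qquad D_V(y)\le\min\{\pi,\,D_V(z)+t\}.$$
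If $D_V(z)\le D_U(z)$, then $\cos D_U(y)\le\cos D_V(y)$. Otherwise, use $\sin(s+t)\le(1+t/s)\sin s$, valid for $0<s\le\pi-t$, together with $D_U(z)\ge r$:
$$\begin{aligned}\cos D_U(y)-\cos D_V(y)&\le\int_{D_U(z)}^{\min\{\pi-t,\,D_V(z)\}}\sin(s+t)\,ds\\&\le(1+\sqrt n)\big(\cos D_U(z)-\cos D_V(z)\big).\end{aligned}$$
Exchanging $U$ and $V$ and using $1\le\omega\le K$ proves (7). ∎

**Lemma A.3 (Signs that work in every cell).** There are signs $\chi_I\in\{\pm1\}$, one for each cell, such that for every cell $A$, every $m\ge0$ and every $F\in\mathcal F_A$,
$$\Big|b^{-nm}\sum_I\chi_I\lambda_I(F)\Big|\le K(m+1)2^{-m}.\tag{8}$$
The sum runs over the $b^{nm}$ cells lying $m$ levels below $A$.

**Proof.**

*Step 1: norms.* Let $A$ have side $r$, and let $v(F)$ be the vector with entries $b^{-nm}\lambda_I(F)\ge0$. The cells $I$ form $b^{(n-1)m}$ rows parallel to the first axis. Within a row, second differences at corresponding points are taken over disjoint intervals of one line. For a convex function, their sum is at most the step times the total increase in slope. By Lemma A.2(a), the $\lambda_I(F)$ in a row therefore sum to at most $K(2b)^m$. Hence
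$$\|v(F)\|_1\le K2^m,\qquad\|v(F)\|_\infty\le K(2b)^mb^{-nm}.$$

Suppose $F,G\in\mathcal F_A$ and $\|F-G\|_\infty\le\varepsilon r^2$. Then $|\lambda_I(F-G)|\le4\varepsilon(2b)^{2m}$. Put $\Lambda^2=8^mb^{(2-n)m}$ and $\varepsilon_+=(2b)^{-m}$. Using $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, we get
$$\|v(F)\|_2\le K\Lambda\sqrt{\varepsilon_+},\qquad\|v(F)-v(G)\|_2\le K\Lambda\sqrt\varepsilon,\qquad\|v(F)-v(G)\|_1\le4\varepsilon(2b)^{2m}.$$

*Step 2: chaining.* Let $\chi$ be any random sign vector with $\mathbb Ee^{\langle t,\chi\rangle}\le e^{|t|^2}$ for all $t$. Approximate $F$ in the nets of Lemma A.2(b), at the dyadic values of $\varepsilon$ from $\varepsilon_+$ down to $\varepsilon_-=(4b)^{-2m}$. There are at most $K(m+1)$ such values. Write $v(F)$ as its coarsest approximation, plus successive differences, plus a remainder. The remainder has $\ell_1$ norm at most $4\cdot4^{-m}$.

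At scale $\varepsilon$ there are at most $\exp(K\varepsilon^{-(n-1)/2})$ possible terms, each of $\ell_2$ norm at most $K\Lambda\sqrt\varepsilon$. The expected maximum of their absolute inner products with $\chi$ is at most $K\Lambda\varepsilon^{(3-n)/4}$. Now
$$\Lambda\varepsilon^{(3-n)/4}\le\begin{cases}2^{3m/2}\,b^{-m/4}&\text{if }n=2,\text{ using }\varepsilon\le\varepsilon_+,\\ 2^{(n-3/2)m}\,b^{-m/2}&\text{if }n\ge3,\text{ using }\varepsilon\ge\varepsilon_-.\end{cases}$$
Both are at most $2^{nm}b^{-m/4}=4^{-m}$. Thus
$$\mathbb E\sup_{F\in\mathcal F_A}|\langle\chi,v(F)\rangle|\le K(m+1)4^{-m}.$$
By Markov's inequality, for a suitable constant in (8), the probability that (8) fails for some $F\in\mathcal F_A$ is at most $p_m=2^{-m-2}$.

*Step 3: all cells at once.* A union bound over cells is too expensive, so we condition from the bottom up. Fix a level $j$. For each cell $A$ of level $j-m$, we construct a random vector of signs on its descendants of level $j$, with three properties:

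- Its law is invariant under $\chi\mapsto-\chi$.
- It satisfies (8) at $A$ and at every cell between $A$ and level $j$.
- $\mathbb Ee^{\langle t,\chi\rangle}\le e^{s_m|t|^2/2}$ for all $t$, where $s_m=\prod_{i=0}^m(1-p_i)^{-1}\le2$.

For $m=0$, start from one uniform sign. For $m\ge1$, start from the concatenation of independent vectors constructed for the children of $A$. In both cases the starting vector is symmetric and satisfies the exponential bound with $s_{m-1}$, where $s_{-1}=1$.

Condition on the event $E$ that (8) holds at $A$. This event is symmetric, and by Step 2 it has probability at least $1-p_m$. Since $\cosh\ge1$ and $x\mapsto e^x-1$ is convex,
$$\mathbb E\big[e^{\langle t,\chi\rangle}\mid E\big]-1=\mathbb E\big[\cosh\langle t,\chi\rangle-1\mid E\big]\le\frac{e^{s_{m-1}|t|^2/2}-1}{1-p_m}\le e^{s_m|t|^2/2}-1 .$$
This completes the induction. Any outcome of positive probability at the root gives the signs of level $j$. ∎

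For $J\ge1$, define the signed measure
$$\mu_J=\sum_{j<J}\ \sum_{I\text{ of level }j}\chi_I\,\nu(I)\,\lambda_I .$$

**Lemma A.4 (No bank accumulates the scales).** For all $J$ and all closed banks $U$, $\left|\int F_U\,d\mu_J\right|\le K$.

**Proof.** Summing (8) over $m$ at the root gives $|\int\omega\,d\mu_J|\le K$. So it suffices to treat $\omega-F_U$.

Call a cell of side $r$ *far* if $D_U\ge r$ on it. Descendants of far cells are far, and the maximal far cells are disjoint. On a maximal far cell $A$ of side $r$ we have $D_U\le K_0r$: either $A$ is the root and $D_U\le\pi$, or its parent contains a point with $D_U<2br$. Thus $F_U$ and $\omega$ both belong to $\mathcal F_A$. By (8), the terms of $\mu_J$ indexed by $A$ and its descendants contribute at most $K\nu(A)$ in absolute value. All far cells together contribute at most $K$.

If a cell $I$ of level $j$ is not far, then $D_U\le(1+\sqrt n)r_j$ on $I$. Also $\nu(I)|\lambda_I|\le2b^nr_j^{-2}\,\nu|_I$ as measures. By (6), these cells contribute at most
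$$K\int_{\{D_U>0\}}D_U(y)^2\sum_{j:\ (1+\sqrt n)r_j\ge D_U(y)}r_j^{-2}\ d\nu(y)\le K,$$
because the inner sum is geometric. ∎

**Proof of Theorem 4.5.** Let $p=(0,\dots,0,-1)$ and
$$\zeta=\iota_\#(\omega\mu_J)-\Big(\int\omega\,d\mu_J\Big)\delta_p .$$
This measure has total mass zero and total variation at most $K(2b)^{2J}$. By Lemma A.4, $|\int h_U\,d\zeta|\le K$ for all $U$. For $t\ge0$ with $t\zeta^+(\mathbb S)\le1$, define
$$P=t\zeta^++\big(1-t\zeta^+(\mathbb S)\big)\delta_p,\qquad Q=t\zeta^-+\big(1-t\zeta^+(\mathbb S)\big)\delta_p .$$
These are probability measures with $P-Q=t\zeta$, so
$$\sup_U|\gamma_U|\le Kt.\tag{9}$$

*Imbalance at each scale.* Let $I$ have level $j<J$, and put $\bar\omega=\int\omega\,d\nu_{I^0}\ge1$. Three kinds of terms contribute to $\zeta(\iota(I^0))$.

- The term of $I$ has absolute value $2\nu(I)r_j^{-2}\bar\omega$.
- A proper ancestor of $I$ at level $i$ contributes at most $2\nu(I)r_i^{-2}\bar\omega$. These terms total at most $\frac12\nu(I)r_j^{-2}\bar\omega$.
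- The cell $I^0$ and its descendants contribute at most $K\nu(I^0)$, by (8) with $F=\omega$. This is at most $\frac12\nu(I)r_j^{-2}$ once $j\ge j_0$, where $j_0$ depends only on $n$.

Hence $|\zeta(\iota(I^0))|\ge\nu(I)r_j^{-2}$ for $j_0\le j<J$.

*The transport costs add up.* The point $p$ and the images of the cells of level $j+1$ cover the supports of $P$ and $Q$. They are at least $cr_{j+1}$ apart. Summing the imbalances over $I$, every coupling $(X,Y)$ satisfies
$$\Pr\big[|X-Y|\ge cr_{j+1}\big]\ge\tfrac12\,t\,r_j^{-2}\qquad(j_0\le j<J).$$
Pointwise, $\sum_jr_{j+1}^2\,\mathbf 1[|X-Y|\ge cr_{j+1}]\le K|X-Y|^2$. Taking expectations gives
$$\sigma\ge c_1t\,(J-j_0)\tag{10}$$
for some $c_1>0$ depending only on $n$.

*Choice of parameters.* For $s$ below a constant depending on $n$, take
$$J=\Big\lfloor\frac{\log(1/s)}{4\log(2b)}\Big\rfloor\ge2j_0+1,\qquad t=\frac{s}{c_1(J-j_0)} .$$
Then $t\zeta^+(\mathbb S)\le K\sqrt s\le1$, so $P$ and $Q$ are defined. By (9) and (10), $\sigma\ge s$ and $\sup_U|\gamma_U|\le Ks/\log(4/s)$. The misalignment is continuous in $t$ and vanishes at $t=0$. Decreasing $t$ therefore gives $\sigma=s$ and preserves the bound on the gap.

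For the remaining values of $s$, two point masses suffice after enlarging $K_d$. The matching lower bound on $\inf\{\Gamma:\sigma=s\}$ is (1). ∎

**Proof of Corollary 4.6.** The first claim follows by linearity from the two-sided bound in Theorem 4.5. For the second, replace $L$ in Lemma 4.1(a) by a finite $s/24$-net, and write each net point as $w_iu_i$. The gap is at least $s/3-s/12=s/4$. ∎
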